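# Stretched Exponential Convergence of the Conditional Gradient Method at a Reversal of a Ball-Valued Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional gradient method is analyzed for the problem $\min_\Omega f$, where $\Omega$ is the set of controls with values in a Euclidean ball, $f$ is convex, and $f'$ is Lipschitz continuous on $L^1$. The switching function at the minimizer is assumed to have size at most $\varepsilon$ only on a set of measure $O(\varepsilon)$, as when the optimal control reverses at a simple zero. With line minimization or Goldstein's rule, the errors $r_n=f(u_n)-\min_\Omega f$ are then $O(\exp(-cn^{1/2}))$. They are $O(\exp(-cn^{1/3}))$ for every scheme with uniformly bounded nonnegative quadratic subproblems.

Exact rates are obtained for one explicit quadratic problem with line minimization. Some starting controls give $\log(1/r_n)\sim(8n/3)^{1/2}$, so the exponent $1/2$ is sharp. Such starts are exceptional. In the one-parameter family of controls that solve the linear subproblem, a set of starts with density one at the minimizer gives

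$$\log(1/r_n)\sim c_*n^{2/3},\qquad c_*=\Big(\frac{3\sqrt2+2\sqrt3\,\log(\sqrt2+\sqrt3)}{\pi}\Big)^{2/3}\approx1.90 .$$

## 1. Introduction

Let $\Omega=\{u\in L^1([-1,1],\mathbb R^m):|u(t)|\le1\text{ a.e.}\}$, where $|\cdot|$ is the Euclidean norm, and suppose that $\xi$ solves

$$\min_{u\in\Omega}f(u).\tag{P}$$

The general scheme (GS) of Hughes [1] is

$$u_{n+1}=u_n+\omega_nd_n,\qquad d_n=\hat u_n-u_n,\tag{1.1a}$$

$$\hat u_n\in\arg\min_{y\in\Omega}\big\{\langle f'(u_n),y-u_n\rangle+\tfrac12\langle M_n(y-u_n),y-u_n\rangle\big\}.\tag{1.1b}$$

The operators $M_n:L^1\to L^\infty$ are nonnegative, satisfy $\|M_n\|\le K$, and may be taken symmetric. As in [1], the subproblems are assumed solvable. The choice $M_n=0$ is the conditional gradient, or Frank–Wolfe, method.

Put $r_n=f(u_n)-f(\xi)$ and $\Delta_n=-\langle f'(u_n),d_n\rangle$. *Line minimization* chooses $\omega_n\in[0,1]$ to minimize $f(u_{n+1})$. *Goldstein's rule*, with parameter $\delta\in(0,\frac12)$, examines the quotient $(f(u_n)-f(u_n+\omega d_n))/(\omega\Delta_n)$. It accepts $\omega=1$ if the quotient there is at least $\delta$. Otherwise it takes any $\omega\in(0,1)$ whose quotient lies in $[\delta,1-\delta]$.

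The known fast rates for the conditional gradient method in optimal control rest on the growth condition

$$\langle f'(\xi),u-\xi\rangle\ge\gamma\|u-\xi\|_1^\nu,\qquad u\in\Omega .\tag{1.2}$$

Convergence is linear for $\nu=2$, and is at least polynomial for $\nu>2$. These results are due to Dunn [2], [3] and Hughes [1, Theorem 3.3]. Later versions were given by Kerdreux, d'Aspremont and Pokutta [4] and by Kunisch and Walter [5]. The natural nondegeneracy condition on the switching function $s=f'(\xi)$ is

$$\operatorname{meas}\{t:|s(t)|\le\varepsilon\}\le\alpha\varepsilon,\qquad\varepsilon>0 .\tag{1.3}$$

For scalar controls this gives $\nu=2$, and hence linear convergence (see also [6]).

Hughes observes in Remark 4.2 of [1], crediting Dunn, that for ball-valued controls one obtains (1.2) only for every $\nu>2$. His theorem then gives every polynomial rate, but not a linear one. He adds that simulations of a simple example, which he does not specify, suggest sublinear convergence. The question answered here is what the rate actually is.

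Section 2 gives stretched exponential upper bounds under (1.3). Section 3 shows on a model problem that the bound $\exp(-c\sqrt n)$ for the conditional gradient method is attained. Sections 4 and 5 show that most starts in a natural family near the minimizer of that problem obey the different law $\log(1/r_n)\sim c_*n^{2/3}$.

The reason for the second law is as follows. With $L\approx\log(1/r_n)$, the iteration perturbs the angle doubling map $\phi\mapsto2\phi$, and the step length is about $1/(2L\cos^2\phi)$. A zigzag keeps all steps of order $1/L$. An equidistributed angle produces a step of order one about once in $\sqrt L$ iterations. The main difficulty comes from steps with $\omega_n=1$, which collapse the state onto a curve and create critical points in the return map.

The closest work concerns finite-dimensional balls. Halbey et al. [7], [8] construct slow Frank–Wolfe sequences with polynomial rates, and [7] observes numerically that other starts converge faster, through intermittent jumps. Pokutta [9] shows that a class of slow starts on the disc has measure zero. Chaotic step lengths in gradient methods are studied in [10], [11]. Altschuler and Parrilo [12] obtain acceleration from random inverse step lengths with the arcsine law, which is the law of $\cos^2\phi$ for uniform $\phi$. The angle used below is suggested by the classical conjugacy between angle doubling and Newton's iteration for $x^2+1=0$. The variation estimates follow the method of Lasota and Yorke [13].

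Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 2. General Convergence Results

**Lemma 2.1.** Let $s$ satisfy (1.3), let $\varepsilon>0$ and $\|g-s\|_\infty\le\varepsilon$, and let $v$ minimize $\langle g,\cdot\rangle$ on $\Omega$. Then for $u\in\Omega$,

$$\|u-v\|_1^2\le C\varepsilon^2+C\log(2+1/\varepsilon)\,\langle g,u-v\rangle .$$

*Proof.* Where $g\ne0$ one has $v=-g/|g|$, and so $g\cdot(u-v)\ge\frac12|g||u-v|^2$. The set $\{|s|\le2\varepsilon\}$ contributes at most $4\alpha\varepsilon$ to $\|u-v\|_1$. On its complement $|g|\ge|s|/2$. By the Cauchy–Schwarz inequality, the square of the remaining contribution is at most

$$4\langle g,u-v\rangle\int_{|s|>2\varepsilon}\frac{dt}{|s|}\le4\langle g,u-v\rangle\int_0^{1/(2\varepsilon)}\min\{2,\alpha/y\}\,dy .$$

QED

**Theorem 2.1.** Let $f$ be convex on $L^1$, let $f':L^1\to L^\infty$ be Lipschitz continuous, and let $s=f'(\xi)$ satisfy (1.3). With either step rule, every sequence in the (GS) satisfies $r_n\le C\exp(-cn^{1/3})$. If $M_n=0$ for all $n$, then $r_n\le C\exp(-cn^{1/2})$.

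*Proof.* Drop the index $n$, assume $r>0$, and put $\lambda=\log(2+1/r)$. By [1, (2.23) and (2.25)], Goldstein's rule decreases $f$ by at least $c\min\{\Delta,\Delta^2/\|d\|_1^2\}$. Line minimization does at least as well.

The control $\hat u$ minimizes $\langle g,\cdot\rangle$ on $\Omega$, where $g=f'(u)+Md$. Hence

$$\Delta=\langle g,u-\hat u\rangle+\langle Md,d\rangle$$

is a sum of nonnegative terms, and $\|Md\|_\infty^2\le K\Delta$. The convex functional $f-\langle s,\cdot\rangle$ attains its minimum over $L^1$ at $\xi$, so the descent lemma gives

$$\|f'(u)-s\|_\infty^2\le C\big(r-\langle s,u-\xi\rangle\big)\le Cr.$$

Apply Lemma 2.1 to $g$ with $\varepsilon=C\sqrt{r+\Delta}$, and to $s$ with $\varepsilon=\sqrt r$. This yields

$$\|d\|_1^2\le C(r+\lambda\Delta),\qquad\|u-\xi\|_1^2\le C\lambda r .$$

By convexity,

$$r\le\langle g,u-\xi\rangle-\langle Md,u-\xi\rangle\le\Delta+C\sqrt{K\Delta\lambda r}.$$

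Thus $\Delta\ge cr/\lambda$ in general, and $\Delta\ge r$ when $K=0$. In both cases $\|d\|_1^2\le C\lambda\Delta$, and the decrease is at least $c\Delta/\lambda$.

Therefore $r_{n+1}\le(1-c\lambda_n^{-k})r_n$, with $k=2$ in general and $k=1$ when $K=0$. Since $\lambda_n$ is nondecreasing, $\log(r_0/r_n)\ge cn\lambda_n^{-k}$, and so $\lambda_n^{k+1}\ge cn$. QED

## 3. A Model Problem

From now on $m=2$, $M_n=0$, steps are chosen by line minimization, and

$$f(u)=\int_{-1}^1t\,e_1\cdot u(t)\,dt+\tfrac12b(u)^2,\qquad b(u)=\int_{-1}^1e_2\cdot u(t)\,dt .\tag{3.1}$$

This is the terminal cost $\dot x_1(1)-x_1(1)+\frac12\dot x_2(1)^2$ for the planar system $\ddot x=u$, started at rest at the origin. The minimizer is $\xi=-\operatorname{sgn}(t)e_1$, its switching function is $te_1$, and Theorem 2.1 applies.

Since $f'(u)=(t,b)$ with $b=b(u)$, the subproblem is solved by

$$v_b(t)=-(t,b)/\sqrt{t^2+b^2}.$$

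Note that $v_0=\xi$. Define

$$\psi(b)=\tfrac12b^2+\int_{-1}^1\sqrt{t^2+b^2}\,dt-1,\qquad\kappa(b)=1+2\operatorname{arsinh}(1/|b|).$$

Then $\psi=\frac12\kappa b^2+\sqrt{1+b^2}-1$, $\psi'=\kappa b$ and $\psi''\ge1$. Direct calculation gives $\Delta=r+\psi$ and $b(v_b)=b-\psi'$. One iteration therefore acts on the pair $(b,r)$ by

$$\omega=\min\{1,\omega^*\},\quad\omega^*=\frac{r+\psi}{\psi'^2},\quad b_+=b-\omega\psi',\quad r_+=r-\omega(r+\psi)+\tfrac12\omega^2\psi'^2 .\tag{3.2}$$

Call a step *short* if $\omega<1$, and *full* otherwise. A full step leads to $v_b$ and gives $r_+\le r/2$.

Since $r\ge b^2/2$, the number $\tilde r=r-b^2/6$ lies in $[\frac23r,r]$. For small $r>0$, introduce the coordinates

$$L=\log(1/\tilde r),\qquad\cot\phi=b\sqrt{L/(2\tilde r)},\qquad0<\phi<\pi .$$

They satisfy $\cot^2\phi\le3L/2$. Put

$$\sigma=|\sin2\phi|,\qquad\eta=\frac{\log L}L+\frac1{L\cos^2\phi},\qquad q=1-\frac1{3L\cos^2\phi}.$$

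The symbol $\mathcal O(y)$ denotes a function $g(\phi,L)$ with $\sigma^iL^j|\partial_\phi^i\partial_L^jg|\le Cy$ for $i+j\le2$. The letter $E$ denotes any function that is $\mathcal O(L^{-1}\log L)$.

**Lemma 3.1.** For large $L$, a step is short exactly when $|\cos\phi|$ exceeds a threshold of size $(1+o(1))(2L)^{-1/2}$. In a short step, $\eta\le C$, $\sigma\eta\le CL^{-1/2}$, $1/\sigma\le CL^{1/2}$, and

$$\phi_+=2\phi+\mathcal O(\sigma\eta)\pmod\pi,\qquad0<B:=L_+-L=-\log q+E=\mathcal O(\eta),\tag{3.3}$$

$$\partial_\phi\phi_+=2e^{B/2}\big(1+O(L^{-1}\log L)\big),\qquad\sin\phi_+=(1+E)\sqrt q\,\sigma .\tag{3.4}$$

*Proof.* The step is short when $\tilde r<\psi'^2-\psi-b^2/6$. The right side increases with $|b|$, so there is a single threshold.

For $|\cos\phi|\ge\frac12L^{-1/2}$, the identity

$$-\log b^2=L+\log(L/2)-\log\cot^2\phi\tag{3.5}$$

gives $\kappa=L(1+E)$ and $r+\psi=\tilde r(1+E)/\sin^2\phi$. Hence

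$$\omega^*=\frac{1+E}{2L\cos^2\phi}.\tag{3.6}$$

This locates the threshold and gives the three inequalities. It also gives $q\ge\frac14$ in a short step.

For a short step, (3.2) yields the exact relation

$$\tilde r_+=\tilde r-\tfrac23\omega\big(r+\sqrt{1+b^2}-1\big).\tag{3.7}$$

Thus $B>0$. Since $\omega b^2/\tilde r=\mathcal O(1/L)$, one also has $\tilde r_+/\tilde r=q+E$. Consequently

$$\cot\phi_+=\cot\phi\,(1-\omega\kappa)\sqrt{\frac{L_+\tilde r}{L\tilde r_+}}=\frac XY,\qquad X=\cos2\phi+E,\quad Y=\sqrt q\sin2\phi .$$

Here $Y^2=\sin^22\phi-4\sin^2\phi/(3L)$, so $X^2+Y^2=1+E$. This gives the formula for $\sin\phi_+$. Next,

$$\tan(\phi_+-2\phi)=\sin2\phi\,\big((\sqrt q-1)\cos2\phi+E\big)(1+E)=\mathcal O(\sigma\eta).$$

Finally, $Y_\phi=(2\cos2\phi-2/(3L))/\sqrt q$, and so

$$\partial_\phi\phi_+=\frac{XY_\phi-YX_\phi}{X^2+Y^2}=\frac2{\sqrt q}+O(L^{-1}\log L).$$

QED

The starting controls will be the subproblem solutions $v_\beta$. By symmetry the errors depend only on $|\beta|$, so take $\beta=-e^{-\ell/2}$ with $\ell$ large. Then $b_0=(\kappa(\beta)-1)|\beta|$ and $r_0=\frac12\psi'(\beta)^2-\psi(\beta)$. It follows that

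$$L_0=\ell-2\log\ell+\log3+O(1/\ell),\qquad\phi_0=\sqrt{2/(3\ell)}\,\big(1+O(\ell^{-1}\log\ell)\big).\tag{3.8}$$

Since $\kappa(\beta)-\ell$ is analytic in $e^{-\ell}$, these expansions may be differentiated. Each derivative gains a factor $1/\ell$ in the remainders.

**Theorem 3.1.** For problem (3.1) there are arbitrarily small $\beta\ne0$ such that the sequence started at $v_\beta$ satisfies $\log(1/r_n)\sim(8n/3)^{1/2}$. These sequences also obey Goldstein's rule for every $\delta\in(0,\frac12)$.

*Proof.* Put $z_n=\min\{\phi_n,\pi-\phi_n\}-\pi/3$. If $|z_n|\le0.1$, the step is short, and (3.3) gives

$$z_{n+1}=-2z_n+O(L_n^{-1}\log L_n).\tag{3.9}$$

Take $i$ large, and let $\ell$ range over the interval where $0.8\le2^i\sqrt{2/(3\ell)}\le1.3$. Then $\phi_k=(1+o(1))2^k\phi_0$ for $k\le i$, so the range of $z_i$ contains $[-0.1,0.1]$.

By (3.9) and continuity, there are nested compact intervals $I_n$, $n\ge i$, with $z_n(I_n)=[-0.1,0.1]$. Choose $\ell$ in their intersection. Theorem 2.1 gives $L_n\to\infty$. Then (3.9) gives $\limsup|z_n|\le\frac12\limsup|z_n|$, so $z_n\to0$.

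By (3.6) and (3.7), $L_{n+1}-L_n=(\frac43+o(1))/L_n$. Therefore $L_n^2\sim8n/3$.

Goldstein's quotient equals $1-\omega/(2\omega^*)$, and $\omega^*=O(1/L)$ at every step. The rule thus rejects $\omega=1$ and permits $\omega=\omega^*$. QED

## 4. The Return Map

For the start with parameter $\ell$, let $T=T(\ell)$ be the first index at which the step is full, and put

$$F(\ell)=-\log b_T^2 .$$

After this *excursion* of $T+1$ iterations, the process starts afresh, up to symmetry, with parameter $F(\ell)$. The error has at least halved, and $\log(1/r_0)$ has derivative $1+O(1/\ell)$ with respect to $\ell$. Hence

$$F(\ell)\ge\ell+0.6 .\tag{4.1}$$

In this section $a$ is large, $\ell\in(a/2,4a)$, and only times $n\le\min\{T,a^{0.6}\}$ are considered. Since $B\le C$, one has $L_n=\ell+O(a^{0.6})$. Primes denote derivatives with respect to $\ell$. All $o(1)$ terms are uniform as $a\to\infty$. Put

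$$D_n=|\phi_n'|,\quad S_n=|L_n'|/D_n,\quad i_0=\lfloor\tfrac12\log_2a\rfloor-1,\quad k_0=\lfloor0.09\log_2a\rfloor .$$

By (3.8), $D_0\asymp a^{-3/2}$. For $i\le i_0$ one has $\phi_i=(1+o(1))2^i\phi_0<1$, so $T>i_0$.

Call a time $i$ *close* if $|\cos\phi_i|\le a^{-0.1}$. The time $T$ is close, and at times that are not close $\eta_i\le Ca^{-0.8}$. Along short steps, (3.4) gives

$$\sin\phi_{i+k}\le2^{k+1}|\cos\phi_i|,\qquad1\le k\le k_0 .\tag{4.2}$$

Together with (3.3), this gives the following separation property.

**(S)** After a short step at a close time, none of the next $k_0$ times is close, and $b$ has the same sign at all of them.

For a word $w$ of $n$ signs, let $C_w$ be the set of $\ell$ with $T\ge n$ for which $b_0,\dots,b_{n-1}$ have the signs $w$. A nonempty set $J_w=C_w\cap\{T=n\}$ is called a *branch*.

**Lemma 4.1.** Each nonempty $C_w$ is an open interval on which $\phi_n$ decreases. It is the union of the consecutive intervals $C_{w-}$, $J_w$, $C_{w+}$, some of which may be empty. Moreover $D_{i+1}\ge1.99D_i$ for $i<n$, and

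$$D_n=(1+o(1))\,2^ne^{(L_n-L_0)/2}D_0,\qquad S_n\le C(0.51^na^{3/2}+a^{1/2}).\tag{4.3}$$

In particular, $D_n\asymp2^na^{-3/2}$ for $n\le2\log_2a$.

*Proof.* Lemma 3.1 gives

$$\phi_{i+1}'=2e^{B_i/2}\phi_i'\Big(1+O\Big(\frac{\log a+\sigma_i\eta_iS_i}a\Big)\Big),\qquad|L_{i+1}'-L_i'|\le C\eta_i\Big(\frac1{\sigma_i}+\frac{S_i}a\Big)D_i .\tag{4.4}$$

Assume the bound on $S_i$. For $i\le i_0$, the term $\sigma_i\eta_iS_i/a$ is $O(a^{-1/2}\log a)$. For $i>i_0$ it is $O(0.51^i+1/a)$. Hence $D_{i+1}\ge1.99D_i$ and $S_{i+1}\le0.51S_i+Ca^{1/2}$, which continues the induction.

The relative errors in (4.4) sum to $o(1)$ over $i\le a^{0.6}$, and (4.3) follows. By (S), $L_n-L_0=O(1)$ for $n\le2\log_2a$. This gives the last assertion.

The threshold can be met only when $n>i_0$, and then $S_n/a=o(a^{1/2})$. By (3.6), the derivative of $\log\omega^*$ at such a point is $(2+o(1))\phi_n'\tan\phi_n$. So the threshold is crossed transversally, and at most once on each side of $\pi/2$. The interval structure follows by induction. QED

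**Lemma 4.2.** Let $J$ be a branch with $T=j$, and put $\theta=\cot\phi_j$. On $J$,

$$F'=1-\frac1h,\qquad h=\big(\tfrac12+o(1)\big)\frac\theta{\theta'},\qquad h'=\tfrac12+o(1),\tag{4.5}$$

where $h$ is extended continuously by $0$ at a zero of $\theta$. The function $D_j$ is constant on $J$ up to a factor $1+o(1)$. The number $W_J=\sup_J|h|$ satisfies

$$|J|\le5W_J\le Ca2^{-j}\le C\sqrt a .$$

*Proof.* Put $P_i=|\phi_i''|/D_i^2$ and $Q_i=|L_i''|/D_i^2$. Differentiate (3.3) twice, using $1/\sigma_i+S_i/a\le Ca^{1/2}$. This gives

$$P_{i+1}\le0.51P_i+C\sigma_i\eta_i(Q_i/a+a),\qquad Q_{i+1}\le0.51Q_i+C\eta_i(a^{1/2}P_i+a).$$

Induction from (3.8) gives $P_i=O(a^{1/2})$ and $Q_i=O(a)$.

By (S), $\eta_i\le Ca^{-0.8}$ at the $k_0$ times preceding $j$. Insert this in the two recurrences and in (4.4). Since $L_0'=1+O(1/a)$ and $D_j\ge c/a$, the result is

$$P_j=o(a^{1/2}),\qquad Q_j=o(a),\qquad L_j'=1+o(a^{1/2}D_j).$$

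The angle $\phi_j$ varies by $O(a^{-1/2})$ on $J$, so the bound on $P_j$ shows that $\log D_j$ varies by $o(1)$.

Put $p=\theta'/\theta$. Then $|p|\ge ca^{1/2}D_j\ge ca^{-1/2}$, and

$$|\theta''/\theta|\le C(P_j+1)|\theta|p^2=o(p^2).$$

By (3.5), $F=L_j+\log(L_j/2)-\log\theta^2$. Hence $F'=1-(2+o(1))p$ and $F''=(2+o(1))p^2$. Since $h'=F''/(1-F')^2$, this proves (4.5). The bounds on $|J|$ and $W_J$ follow from (4.5), (4.3) and $j>i_0$. QED

Branches meeting $[a,2a]$ are therefore maximal intervals on which $T$ and the preceding signs are constant. They do not depend on the choice of $a$.

Call a branch *quick* if $2^T\le\ell^{1.01}$ at one of its points. On other branches $W_J=O(a^{-0.01})$, so $F$ is strongly expanding. On a quick branch $F$ may have a critical point, at $h=1$. Group the quick branches into *clusters* by linking consecutive ones whenever the gap $(x,x')$ between them has length at most $x^{0.1}$.

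**Lemma 4.3.**

(i) If an open interval $I\subset[a,2a]$ has length at most $a^{-0.01}$ and meets no quick branch, then the branches meeting $I$ satisfy $\sum W_J\le Ca^{-0.01}$.

(ii) Each cluster has at most $C$ members.

(iii) The points of $[a,2a]$ within distance $3a^{0.1}$ of a quick branch form a set of measure $O(a^{0.74})$.

*Proof.* (i) At most two branches meeting $I$ fail to have their closure in $I$. They contribute $O(a^{-0.01})$.

Let $J=J_w$ have its closure in $I$. If $J$ shares no endpoint with $C_w$, then $\theta$ changes sign on $J$, and $W_J\le|J|$. Such branches contribute at most $|I|$.

Otherwise, at one endpoint of $J$ the threshold is met at an earlier time $i<j$. That point is an endpoint of a branch $J'$ with $T=i$, and $J'$ meets $I$. There $W_{J'}\ge ca^{-1/2}/D_i$, whereas $W_J\le Ca^{-1/2}/D_j$. By (S), $j-i>k_0$, so $W_J=o(W_{J'})$. Each $J'$ arises at most twice in this way. These branches therefore contribute a fraction $o(1)$ of the whole sum, which is finite.

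(ii) There is an absolute constant $N$ such that

$$\text{an interval $I$ with $|I|\ge1$ meets at most $N$ branches with }2^T|I|\le a^{1.38}.\tag{4.6}$$

Indeed, if $2^n|I|\le a^{1.38}$, then $\phi_n$ varies by $O(a^{-0.12})$ on each piece $I\cap C_w$. A piece that misses $J_w$ does not split. If it meets $J_w$, then $n$ is close at all its points. By (S), the at most two remaining pieces then meet no branch for $k_0$ steps. Since $n/k_0$ is bounded, (4.6) follows.

By (4.6) with $|I|=a^{0.3}$, any $N+1$ consecutive members of a cluster near $a$ include one longer than $a^{0.2}$. Such a member has $2^T\le Ca^{0.8}$. Any $(N+1)^2$ consecutive members would include $N+1$ such long members, and would lie in an interval of length $a^{0.55}$. This contradicts (4.6).

(iii) By (4.6), there are $O(2^ja^{-0.38})$ quick branches with $T=j$ in the range considered. Their total number is thus $O(a^{0.64})$, and their total length is $O(a^{0.62}\log a)$. QED

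## 5. Convergence Rates for Typical Starting Controls

Define

$$G(x)=\begin{cases}\log\dfrac3{2x^2},&0<x^2\le\frac12,\\[2mm]-\log\Big(1-\dfrac1{3x^2}\Big),&x^2\ge\frac12 .\end{cases}$$

The two formulas agree at $x^2=\frac12$. Integration by parts gives

$$\Gamma:=\int_0^\infty G\,dx=\sqrt2+\int_{1/\sqrt2}^\infty\frac{2\,dx}{3x^2-1}=\sqrt2+\frac2{\sqrt3}\log(\sqrt2+\sqrt3).$$

Let $\ell\in[a,a+1]$ and $T\le a^{0.6}$. Then (3.3), (3.5) and (3.8) give

$$F-\ell=L_T-L_0+\log\frac3{2a\theta^2}+o(1)=(1+o(1))\sum_{i=0}^TG(\sqrt a\cos\phi_i)+o(1).\tag{5.1}$$

Call $\ell\in[a,a+1]$ *regular* if $T\le a^{0.55}$ and $F\le a+\log^3a$. Call $\ell$ *early* if $|\cos\phi_i|\le\ell^{-0.1}$ for some $i\le\min\{T,3\log^3\ell\}$. Such a time exceeds $i_0$, and at most $2^{i-i_0}$ words of length $i$ occur. Hence (4.3) gives

$$\operatorname{meas}\{\ell\in[a,2a]:\ell\text{ is early}\}=O(a^{0.9}\log^3a).\tag{5.2}$$

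Below, $\zeta$ denotes any quantity that is $O(\exp(-c\log^3a))$. The symbol $\operatorname{Var}$ denotes total variation on $\mathbb R$, so $\sup\rho\le\operatorname{Var}\rho$ for a compactly supported density $\rho$.

**Lemma 5.1.** The irregular points of $[a,a+1]$ have measure $\zeta$. Let $\ell$ have a probability density $\rho$ on $[a,a+1]$ with $\operatorname{Var}\rho\le\exp(\log^2a)$, and let $\varepsilon$ be the probability that $\ell$ is early. Then, uniformly in $\rho$,

$$\mathbf E\big[(T+1)a^{-1/2};\ \text{regular}\big]=\pi/\sqrt2+o(1)+O(\varepsilon),$$

$$\mathbf E\big[F-\ell;\ \text{regular}\big]=\sqrt2\,\Gamma+o(1)+O(\varepsilon\log^3a).$$

*Proof.* Put $k_1=\lfloor2\log_2a\rfloor$, $n_0=\lceil\log^3a\rceil$ and $\Theta=[a^{-0.1},\pi-a^{-0.1}]$. Let $\mu_n=\Pr(T\ge n)$. Let $p_n$ be the density of $\phi_n$ on the event $T\ge n$, so that $\int p_n=\mu_n$. Then

$$p_n\le H_n:=\sum_{|w|=n}\sup_{C_w}(\rho/D_n).$$

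By (4.3), extending a word by $k$ letters multiplies its term by at most $2^{1-k}$. In particular, $H_n\le2H_0\le Ca^{3/2}\operatorname{Var}\rho$.

*Step 1. The angle is nearly uniform.* Let $n_0\le n\le a^{0.6}$. Call a word $w$ of length $n$ *good* if both of the following hold:

- its last $k_1$ letters contain no run of $k_0$ equal signs;
- $C_w$ shares no endpoint with the interval belonging to its prefix of length $n-k_1$.

The other words contribute to $H_n$ at most

$$2(k_12^{1-k_0}+2^{1-k_1})H_{n-k_1}\le a^{-0.08}H_{n-k_1}.$$

Let $w$ be good and $C_w\ne\emptyset$. By (S), no time in $[n-k_1,n-k_0)$ is close on $C_w$. Each endpoint of $C_w$ therefore meets the threshold at a time in $[n-k_0,n)$. By (4.2) and the ordering in Lemma 4.1, $\phi_n$ is within $a^{-0.4}$ of $\pi$ at the left endpoint, and within $a^{-0.4}$ of $0$ at the right endpoint. Thus $\phi_n(C_w)\supset\Theta$.

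Where $\phi_n\in\Theta$, (4.2) also gives $|\cos\phi_i|\ge a^{-0.2}$ for $n-k_0\le i<n$. So the nonnegative function $L_n-L_{n-k_1}$ is $o(1)$ there. By (4.3), each of $L_{n-k_1}$, $L_0$ and $\log D_0$ varies by $O(a^{3/2}2^{-k_1})=o(1)$ on $C_w$. Hence $D_n=(1+o(1))\inf_{C_w}D_n$ wherever $\phi_n\in\Theta$.

The oscillations of $\rho$ on the intervals $C_w$ cause a total error of at most $Ca^{3/2}2^{-n}\operatorname{Var}\rho=\zeta$. Therefore

$$H_n\ge p_n(\phi)\ge(1-o(1))H_n-a^{-0.08}H_{n-k_1}-\zeta,\qquad\phi\in\Theta .\tag{5.3}$$

Integration gives $H_n\le\mu_n+2a^{-0.08}H_{n-k_1}+\zeta$. Iterating this about $n_0/k_1$ times gives $H_{n-k_1}\le2\mu_{n-n_0}+\zeta$ for $n\ge2n_0$. Now (5.3), its integral, and $\mu_n\le\pi H_n$ yield

$$p_n(\phi)=(1+o(1))\frac{\mu_n}\pi+O(a^{-0.08}\mu_{n-n_0})+\zeta,\qquad2n_0\le n\le a^{0.6}.\tag{5.4}$$

This holds on $\Theta$, and as an upper bound everywhere.

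*Step 2. Irregular excursions are rare.* The full steps correspond to an interval of angles of length $(1+o(1))\sqrt{2/a}$. Put $n_1=\lceil10\sqrt a\rceil$. Integrate (5.4) over this interval and sum over $n_1$ consecutive times. For $k\ge2n_0$ and $k+n_1\le a^{0.6}$, this gives

$$\mu_k\ge4\mu_{k+n_1}-o(1)\mu_{k-n_0}-\zeta.$$

Hence $\mu_{k+n_1}\le\frac12\mu_{k-n_0}+\zeta$, and

$$\mu_n\le Ce^{-cn/\sqrt a}+\zeta,\qquad n\le a^{0.6}.\tag{5.5}$$

On a branch with $T=j\le a^{0.6}$, the relations (5.1), (4.3) and (4.5) show that

$$F-\ell>y\quad\text{implies}\quad|h|\le Ca2^{-j}e^{-y/2}.\tag{5.6}$$

There are at most $2^j$ such branches, and $h'\ge\frac13$. So the points with $T\le a^{0.6}$ and $F-\ell>y$ have measure $O(a^{1.6}e^{-y/2})$. Together with (5.5) for uniform $\rho$, this proves the first assertion. The irregular points consequently have probability $\zeta$ under $\rho$.

*Step 3. The means.* Let $\Sigma=\sum\mu_n$ and $\bar p=\sum p_n$, both summed over $2n_0\le n\le a^{0.6}$. By (5.4) and (5.5), $\bar p=\Sigma/\pi+o(\sqrt a)$ on $\Theta$, and $\bar p=O(\sqrt a)$ everywhere. Integrating over the angles of full steps gives

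$$\sqrt{2/a}\;\Sigma/\pi+o(1)=\Pr(2n_0\le T\le a^{0.6})=1+O(\varepsilon)+\zeta .$$

Since $\mathbf E[T+1;\text{regular}]=\Sigma+O(n_0)$, the first mean follows. Also $\bar p=\sqrt{a/2}\,(1+o(1)+O(\varepsilon))$ on $\Theta$.

Let $G^*$ be the sum of $G(\sqrt a\cos\phi_i)$ over $2n_0\le i\le\min\{T,a^{0.6}\}$. Since $G(x)=O(x^{-2})$ at infinity,

$$\mathbf EG^*=\int_0^\pi\bar p(\phi)\,G(\sqrt a\cos\phi)\,d\phi=\sqrt2\,\Gamma+o(1)+O(\varepsilon).$$

Since $G$ is square integrable, $\mathbf E[(G^*)^2]=O(a^{0.6})$. So removing the irregular points changes this mean by $o(1)$.

The terms of (5.1) with $i<2n_0$ sum to $o(1)$ at points that are not early, and to $O(\log^3a)$ at regular points. The second mean follows. QED

It remains to show that successive excursions start from densities to which Lemma 5.1 applies. Divide the parameter axis, apart from endpoints, into open intervals called *blocks*. The left endpoint of a block $U$ is always denoted by $a$.

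- In a quick branch, the sets $\{h<-2\}$ and $\{h>2\}$ are *outer* blocks.
- The rest of a quick branch is cut into $O(1)$ *central* blocks of length at most $\frac12$, with cuts at $h=0$ and $h=1$.
- The gaps between quick branches are cut into *ordinary* blocks of length at most $1/\log a$.

By Lemma 4.3(ii), this can be done so that a unit interval meets $O(\log a)$ blocks. A block is *free* if its distance from every quick branch exceeds $a^{0.1}$.

Let the initial parameter be uniform on $[a_0,a_0+1]$. A *move* from an outer block applies $F$ until the point leaves the block. A move from any other block applies $F$ once. By (4.1), each move leads to a later block. The *history* lists the initial block and, for each move, the branch, the sign of $h$, the number of applications of $F$, and the block reached.

For the purpose of the analysis, some orbits are discarded. Each history of undiscarded orbits arriving at $U$ determines a subprobability density on $U$. Let $Z_U$ be the sum of the variations of these densities. An orbit is discarded in two cases:

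- it is in an ordinary or central block, at a point that is irregular relative to the left endpoint $a$;
- it is in a central block and $|F'|<\tau_U:=a^{-2}(1+Z_U)^{-1}$.

These definitions proceed from left to right, so they are not circular.

**Lemma 5.2.** If $a_0$ is large, then $Z_U\le a^C$ for every block, and $Z_U\le a^{0.01}$ for every free block. The probability that the orbit is ever discarded is $O(1/a_0)$.

*Proof.* Suppose a map and the reciprocal $g$ of its absolute derivative are both monotone on an interval $I$. Then the image of the density $\rho1_I$ has variation at most

$$\sup_Ig\,\big(\operatorname{Var}_I\rho+2\sup_I\rho\big).\tag{5.7}$$

Let $Z_U^+$ be the sum of the variations of the densities produced by moves from $U$. These moves reach $O(\log^4a)$ blocks. For outer blocks this follows from (5.6), which gives $F-\ell=O(\log a)$ there.

*Ordinary blocks.* On each part of a branch where $h$ has one sign, $g=|h/(1-h)|$ is monotone and at most $2W_J$. Cut $U$ by a grid of mesh $a^{-0.01}$. The suprema of $\rho$ over the cells sum to at most $a^{0.01}\int\rho+\operatorname{Var}\rho$. Lemma 4.3(i) therefore gives

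$$\sum_JW_J\big(\operatorname{Var}_J\rho+\sup_J\rho\big)\le Ca^{-0.01}\operatorname{Var}\rho+C\int\rho .$$

Summing (5.7) over destinations and histories yields

$$Z_U^+\le\tfrac12Z_U+C\log^4a .\tag{5.8}$$

*Central blocks.* Here $F'$ is monotone and has one sign. The retained points form an interval on which $g\le1/\tau_U$. Thus $Z_U^+\le a^3(1+Z_U)^2$.

*Outer blocks.* Here $F$ is increasing and convex, and so are its iterates up to the exit. Successive values of $h$ along an orbit differ by at least $\frac14$, and $2<|h|\le a$. The derivative of a move is therefore at least $\exp(-C\sum1/|h|)\ge a^{-C}$. A move uses at most $a$ applications of $F$. Thus $Z_U^+\le a^CZ_U$.

For a block endpoint $x$, let $V(x)$ be the sum of the variations of the densities waiting to the right of $x$ after all blocks to its left have been processed. Then $Z_U\le V(a)$, and passing $U$ changes $V$ by $Z_U^+-Z_U$. Initially $V=O(\log a_0)$.

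Consider a stretch of ordinary blocks from $x$ to $x'$, with $1\le x'-x-\log^3x\le2$. Every density waiting at $x$ is processed in this stretch, so $\sum Z_U\ge V(x)$. By (5.8),

$$V(x')\le\tfrac12V(x)+C\log^8x,\tag{5.9}$$

and $V\le V(x)+C\log^8x$ in between.

A cluster has length $O(\sqrt x)$ and contains $O(1)$ blocks that are not ordinary. So if $V\le x^{0.01}$ on entry, then $V\le x^C$ throughout the cluster. The next gap is longer than $x^{0.1}$. By (5.9), the bound $V(y)\le y^{0.01}$ is restored within distance $O(\log^4x)$, and it persists until the next cluster. Induction over the clusters proves both bounds on $Z_U$.

Finally, by (4.5), the set $\{|F'|<\tau_U\}$ in a central block has length $O(\tau_U)$. The probability of a discard at $U$ is thus at most $Z_U(\zeta+C\tau_U)=O(a^{-2})$ for a central block, and at most $Z_U\zeta$ for an ordinary one. These bounds sum to $O(1/a_0)$. QED

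**Theorem 5.1.** Apply the conditional gradient method with line minimization to problem (3.1), starting at $v_\beta$. For all small $\varepsilon>0$, the relation

$$\log(1/r_n)\sim\Big(\frac{3\Gamma}\pi\,n\Big)^{2/3}=c_*n^{2/3}\qquad(n\to\infty)\tag{5.10}$$

holds for every $\beta\in(-\varepsilon,\varepsilon)$ outside a set of measure at most $C\varepsilon/\log(1/\varepsilon)$.

*Proof.* It suffices to prove (5.10) for almost every orbit that is never discarded. By Lemma 5.2, the exceptional parameters in $[a_0,a_0+1]$ then have measure $O(1/a_0)$, and the substitution $|\beta|=e^{-\ell/2}$ gives the stated bound.

Let $\mathcal F_U$ be generated by the initial block and by the history and discards at blocks to the left of $U$. For a free block $U$, let $\chi_U$ indicate that the orbit reaches $U$ undiscarded. If it does so at a regular point, and moves to a block with left endpoint $a'$, put

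$$X_U=a'-a,\qquad Y_U=(T+1)/\sqrt a .$$

Otherwise put $X_U=Y_U=0$. The destination is an ordinary block, so $a'-a=F-\ell+o(1)$.

Both variables are $O(a^{0.05})$ and are measurable for the next $\sigma$-field. Since $\sum_Ua^{-1.9}<\infty$, martingale convergence and Kronecker's lemma give, almost surely,

$$\sum_{a\le x}\big(X_U-\mathbf E[X_U\mid\mathcal F_U]\big)=o(x).$$

The same holds for $Y_U$. Here and below the sums are over free blocks.

The probability of reaching $U$ with a conditional density of variation above $\exp(\log^2a)$ is at most $Z_U\exp(-\log^2a)$. This is summable. Almost surely, then, Lemma 5.1 evaluates all but finitely many of the conditional means.

Let $\varepsilon_U$ be $\chi_U$ times the conditional probability that the point in $U$ is early. By Lemma 5.2,

$$\mathbf E\varepsilon_U\le a^{0.01}\operatorname{meas}\{\ell\in U:\ell\text{ is early}\}.$$

By (5.2), the sum $\sum_U\varepsilon_Ua^{-1}\log^3a$ has finite expectation. Hence $\sum_{a\le x}\varepsilon_U\log^3a=o(x)$ almost surely.

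Put $N(x)=\sum_{a\le x}\chi_U$, which is $O(x)$ by (4.1). It follows that, almost surely,

$$\sum_{a\le x}X_U=\sqrt2\,\Gamma N(x)+o(x),\qquad\sum_{a\le x}Y_U=\frac\pi{\sqrt2}N(x)+o(x).\tag{5.11}$$

Now suppose the orbit is never discarded. By Lemma 4.3(iii) and (4.1), only $O(x^{0.74})$ excursions start below $x$ in blocks that are not free. Each advances the parameter by $O(\log^3x)$ and uses $O(x^{0.55})$ iterations. The first sum in (5.11) is therefore $x+o(x)$, and so the second is $\pi x/(2\Gamma)+o(x)$.

By partial summation, the number of iterations completed when the parameter first exceeds $x$ is

$$n(x)=\sum_{a\le x}\sqrt a\,Y_U+O(x^{1.29})=(1+o(1))\frac\pi{3\Gamma}x^{3/2}.$$

At that iteration, $\log(1/r_{n(x)})=x+O(\log^3x)$ by (3.8). Since $r_n$ is monotone, (5.10) follows. QED

**Remark 5.1.** Theorem 5.1 proves sublinear convergence, of the kind suggested in [1, Remark 4.2], for a set of starts of positive measure. It does not show that the exceptional set is null, because orbits passing extremely near a critical point of $F$ are discarded rather than followed. The law (5.10) is proved only for problem (3.1), and the exponent $1/3$ in Theorem 2.1 is not claimed to be sharp.

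## REFERENCES

[1] G. C. Hughes, *Convergence Rate Analysis for Iterative Minimization Schemes with Quadratic Subproblems*, Ph.D. thesis, North Carolina State University (1981).

[2] J. C. Dunn, "Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals," SIAM J. Control Optim., 17 (1979), pp. 187–211.

[3] J. C. Dunn, "Convergence rates for conditional gradient sequences generated by implicit step length rules," SIAM J. Control Optim., 18 (1980), pp. 473–487.

[4] T. Kerdreux, A. d'Aspremont and S. Pokutta, "Projection-free optimization on uniformly convex sets," Proc. AISTATS (2021).

[5] K. Kunisch and D. Walter, "On fast convergence rates for generalized conditional gradient methods with backtracking stepsize," arXiv:2109.15217.

[6] L. Bonifacius and K. Kunisch, "Time-optimality by distance-optimality for parabolic control systems," arXiv:1809.01965.

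[7] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato and S. Pokutta, "Lower bounds for Frank-Wolfe on strongly convex sets," arXiv:2602.04378.

[8] J. Halbey, C. Roux and S. Pokutta, "Curvature-dependent lower bounds for Frank-Wolfe," arXiv:2605.10595.

[9] S. Pokutta, "Lower bounds for randomized linear-oracle optimization over strongly convex sets," arXiv:2610.13590.

[10] L. Pronzato, H. P. Wynn and A. A. Zhigljavsky, *Dynamical Search*, Chapman & Hall/CRC, Boca Raton (2000).

[11] K. van den Doel and U. Ascher, "The chaotic nature of faster gradient descent methods," J. Sci. Comput., 51 (2012), pp. 560–581.

[12] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790.

[13] A. Lasota and J. A. Yorke, "On the existence of invariant measures for piecewise monotonic transformations," Trans. Amer. Math. Soc., 186 (1973), pp. 481–488.
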